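\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Relaxations That Are Accurate on Average:\\ The Threshold for Subexponential Black-Box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex relaxation is normally useful only when it can be written down. We ask whether its mere existence helps to minimize a non-convex black-box function $f$ in dimension $n$. Suppose that an unknown convex lower bound of $f$, such as its convex envelope, has relative error at most $\eta$ on a fraction $1/M$ of each of its sublevel sets. Elsewhere $f$ may lie above it in an arbitrary way. We show that the parameter $\kappa=M^2(\eta+1/n)$ decides whether the curse of dimensionality holds. If $\kappa$ is bounded away from zero, every algorithm needs $e^{\Omega(n)}$ evaluations. If $\kappa\log^3(8M)\to0$, then $e^{o(n)}\,\mathrm{polylog}(1/\varepsilon)$ evaluations suffice to find an $\varepsilon$-optimal point. In particular, a vanishing mean relative error is enough, and for a relaxation that is exact on part of each sublevel set the critical fraction is $n^{-1/2}$, up to logarithms. No basis, smoothness or error bound is assumed. The algorithm is a tempered random walk whose steps come from a convex body learned from samples, almost all of which may be outliers.
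\end{abstract}

\section{Introduction}

Many non-convex objectives have a convex overall shape that is hidden by local irregularities. When this shape has a formula, one can minimize the formula instead. A black box provides no formula, and minimizing a general Lipschitz black box takes a number of evaluations that is exponential in the dimension $n$.

\citet{azar} proposed to use the convex shape anyway. Their method, Convex Relaxation Regression (CoRR), estimates the convex envelope $f_c$ of $f$ by minimizing a mean absolute error over random evaluations. Its guarantees require a known basis that represents $f_c$, exactly or approximately. They also involve the constants of two error bounds, whose dependence on $n$ is not controlled. The choice of the basis and the use of adaptive sampling were left open. Behind this proposal is a basic question: \emph{if a function is close to its convex envelope on average, does it escape the curse of dimensionality?}

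The words ``on average'' are the difficulty. Known guarantees for approximately convex functions need closeness at every point. If $f$ is uncontrolled on even one percent of each sublevel set, it can have walls of any height that cut these sets into many pieces.

Here we answer the question. Call a convex lower bound of $f$ \emph{$(M,\eta)$-accurate} if it has relative error at most $\eta$ on a fraction $1/M$ of each of its sublevel sets (Sec.~\ref{sec:setting}), and put
\[
\kappa=M^2\Big(\eta+\frac1n\Big).
\]
The algorithm is told only that such a lower bound exists. For $M\ge4$, small $\kappa\log^3(8M)$ and fixed target accuracy, we prove that the optimal number $T$ of evaluations satisfies
\[
c\,\kappa\, n-1\ \le\ \log (T+1)\ \le\ C\,\big(\kappa\log^3(8M)\big)^{1/12}\,n ,
\]
where $c$ and $C$ are absolute constants. This has three consequences.
\begin{itemize}
\item Raise any convex function arbitrarily on a set that fills at most $99\%$ of each of its sublevel sets. The result can be minimized with $\exp(O(n^{11/12}))$ evaluations.
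\item If the mean relative error of $f_c$ on its sublevel sets tends to zero, however slowly, then $e^{o(n)}$ evaluations suffice.
\item If the relaxation is exact on a fraction $1/M$ of each sublevel set, the problem is subexponential for $M=o(\sqrt n/\log^{3/2}n)$ and exponential for $M=\Omega(\sqrt n)$.
\end{itemize}
We know of no earlier subexponential bound, even for $M=2$ and $\eta=0$.

Our algorithm does not fit the relaxation. It learns only a convex body of \emph{steps} that can cross every wall inside a sublevel set of the relaxation (Sec.~\ref{sec:alg}). Thm.~\ref{thm:upper} bounds its cost, and Thm.~\ref{thm:lower} gives the lower bound (Sec.~\ref{sec:theory}). The two theorems locate the threshold for exponential complexity. They do not determine the exact complexity below that threshold.

\section{Problem Setup}

\subsection{Preliminaries}

We write $\|x\|$ for the Euclidean norm, $\B$ for the closed unit ball, and $|A|$ for the volume of a set $A$. Sums of sets are Minkowski sums. A convex body is a compact convex set with nonempty interior. It is \emph{isotropic} if its uniform distribution has mean zero and identity covariance. Every convex body has an isotropic affine image. For a symmetric convex body $W$, let $U_W$ be the uniform density on $W$ and let $k_W=U_W*U_W$. The letters $c,C$ denote positive absolute constants that may change from line to line.

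\subsection{Black-box Setting}\label{sec:setting}

Let $\X\subset\R^n$ be a known convex body and let $f:\X\to\R$ be a bounded Borel function with infimum $f^*$. An algorithm evaluates $f$ at adaptively chosen points and must return $\widehat x$ with $f(\widehat x)\le f^*+\varepsilon$.

A \emph{relaxation} of $f$ is a lower semicontinuous convex function $g:\X\to\R$ with $g\le f$. The largest relaxation is the convex envelope $f_c$. Let $g^*=\min g$, and for $h>0$ define the convex body
\[
K(h)=\{x\in\X: g(x)\le g^*+h\}.
\]
For $M\ge1$ and $0\le\eta\le1$, we say that $g$ is \emph{$(M,\eta)$-accurate} if
\begin{equation}\label{eq:accurate}
\big|\{x\in K(h): f(x)\le g^*+(1+\eta)h\}\big|\ \ge\ |K(h)|/M\qquad\text{for all }h>0 .
\end{equation}
Letting $h\to0$ shows that then $g^*=f^*$.

\subsection{Methods for Nearly Convex Problems}

{\bf Uniformly accurate relaxations.} Random walks tolerate uniformly small perturbations of convexity \citep{applegate}. Simulated annealing takes polynomial time when the additive error is $O(\varepsilon/n)$ everywhere \citep{belloni}, or when the relative error is $O(1/n)$ everywhere \citep{mangoubi}. \citet{singer} and \citet{risteski} prove lower bounds in such models. None of these guarantees allows a constant fraction of arbitrary values.

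{\bf Assumptions on the landscape.} Graduated optimization \citep{hazan} assumes local strong convexity of smoothed versions of $f$, and \citet{leevaliant} assume star-convexity. Pure adaptive search \citep{zabinsky} needs few iterations, but assumes that one can sample the sublevel sets of $f$. Polynomial-time samplers for non-convex sets are known for star-shaped bodies with a large core \citep{cdv} and, from a warm start, under isoperimetry and volume growth \citep{vw}. Under Eqn.~\ref{eq:accurate}, the sublevel sets of $f$ need not even be connected.

{\bf Learning the step distribution.} Annealing for convex problems adapts its steps to the covariance of earlier samples \citep{kalai}, and differential evolution uses differences of samples as steps \citep{storn}. We combine these ideas with simulated tempering \citep{marinari}. Our step body is a symmetric version of the zonoid trimmed regions of \citet{koshevoy}. As in list-decodable learning \citep{charikar}, it is computed from data in which the useful points are a small minority.

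\section{Algorithm}\label{sec:alg}

\subsection{Overview}

Fix a level $h$, and compare $K=K(h)$ with the set $S=\{f\le f^*+(1+\eta)h\}$. Membership in $S$ can be tested with one evaluation. The set $S$ contains a fraction $1/M$ of $K$ and lies in a translate of $(1+\eta)K$. A random walk on $S$ meets two obstacles.

The first is that $S\cap K$ may consist of distant pieces. Steps must be long enough to jump between them, yet land in $S$ with probability $e^{-o(n)}$. The right length in each direction depends on the covariance of $K$. A sample from $S$ does not reveal this covariance, because all but a fraction of about $e^{-\eta n}/M$ of the sample may lie outside $K$.

We therefore use a body that contains every plausible covariance ellipsoid. Define
\begin{equation}\label{eq:param}
p=\eta n+\log(8M),\qquad
\sigma=\Big(M^2\log^2(8M)\,\frac pn\Big)^{1/12},\qquad
\alpha=\frac{e^{-2p}}4,\qquad
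\beta=\frac{C_0M\log(8M)}{\sigma},
\end{equation}
where $C_0$ is a large absolute constant. We assume throughout that $\sigma\le1$, which gives
\begin{equation}\label{eq:absorb}
\sigma n\ge p\ge2\qquad\text{and}\qquad \sigma n\ge n^{11/12}\ge\log n .
\end{equation}
Given vectors $\Delta_1,\dots,\Delta_m$, the \emph{step body} is the symmetric polytope
\begin{equation}\label{eq:body}
W=\beta L,\qquad
L=\Big\{\sum_{l=1}^m a_l\Delta_l:\ \sum_l|a_l|\le1,\ \ \max_l|a_l|\le\frac1{\alpha m}\Big\}.
\end{equation}
The next lemma shows that steps from $W$ connect any two large subsets of $K$.

\begin{lemma}\label{lem:step}
Let $K$ be a convex body and let $Y$ be a random vector taking values in a translate of $(1+\eta)K$. Suppose that $\Prob(Y\in K)\ge e^{-p}$, and that both the density of $Y$ and its conditional density given $Y\in K$ are at most $4M/|K|$. Let $\Delta_1,\dots,\Delta_m$ be independent copies of $Y-Y'$, where $Y'$ is an independent copy of $Y$. If $m\ge Cn^2e^{4p}(n+\log(1/\delta'))$, then with probability at least $1-\delta'$ the set $W$ is a convex body and
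\begin{equation}\label{eq:flow}
\int_A\int_{A'}k_W(x-x')\,dx'\,dx\ \ge\ e^{-C\sigma n}|K|
\quad\text{for all Borel }A,A'\subseteq K\text{ with }|A|,|A'|\ge\frac{|K|}{12M}.
\end{equation}
\end{lemma}

The proof is in Sec.~\ref{app:step}. Its main point is that $|K+W|\le e^{C\sigma n}|K|$, although $W$ may be much longer than $K$ in some directions.

The second obstacle is that $S\setminus K$ may contain traps holding almost all the volume of $S$, so the walk need not mix. We do not ask it to. We join all levels into one reversible chain and restart it at the top level for every sample. In the language of electrical networks, the sets $S\cap K$ form a path of moderate resistance from the top to the bottom. Attaching traps cannot increase this resistance \citep{lyons}, so traps cost only their total weight.

\subsection{Optimization Protocol}

Normalize volume so that $|\X|=1$. Let $R\ge\varepsilon$ be a known bound on $\sup f-f^*$, and let $\delta\in(0,1)$ be the allowed failure probability. For a large absolute constant $C_1$, set
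\[
J=\lceil2n\log(4R/\varepsilon)\rceil,\qquad \Lambda=Je^{C_1\sigma n},\qquad \gamma=\Lambda^{-4},\qquad N=\lceil\Lambda^4\log(2/\delta)\rceil .
\]
Given a target value $y$, define
\[
t_i=y+R(1+1/n)^{-i},\qquad S_0=\X,\qquad S_i=\{x\in\X:f(x)\le t_i\}\quad(1\le i\le J).
\]
Note that $t_J\le y+\varepsilon/4$.

{\bf The chain $P_j$.} This chain uses weights $v_0=1,v_1,\dots,v_j>0$ and step bodies $W_1,\dots,W_{j-1}$. Its states are the pairs $(i,x)$ with $0\le i\le j$ and $x\in S_i$. All pairs $(0,x)$ are identified with a single state $o$. At $o$, the chain draws a fresh uniform $x\in\X$ and acts as if it were at $(0,x)$. From $(i,x)$ it picks $i'\in\{i-1,i,i+1\}$ uniformly and proceeds as follows.
\begin{itemize}
\item If $i'=i$ and $1\le i<j$, it draws independent uniform points $\xi,\xi'\in W_i$. It moves to $(i,x+\xi+\xi')$ if $x+\xi+\xi'\in S_i$.
\item If $i'\ne i$, $0\le i'\le j$ and $x\in S_{i'}$, it moves to $(i',x)$ with probability $\min(1,v_i/v_{i'})$.
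\end{itemize}
In all other cases it stays where it is. Each step uses at most one evaluation. A \emph{run} starts at $o$ and makes an independent random number of steps, equal to $t$ with probability $\gamma(1-\gamma)^t$ for $t\ge0$.

Alg.~\ref{alg} builds the chain one level at a time and finds the target $y$ by bisection.

\begin{algorithm}[t]
\caption{Tempering with learned step bodies}\label{alg}
\begin{algorithmic}[1]
\State Evaluate $f$ at any point. Throughout, $b$ is the smallest value seen so far. Set $a\gets b-R$.
\While{$b-a>\varepsilon$}
\State Set $y\gets(a+b)/2$ and call \textsc{Descend}$(y)$.
\State If $b>y+\varepsilon/4$, set $a\gets y$.
\EndWhile
\State \Return the point $\widehat x$ at which $b$ was observed.
\Statex
\Procedure{Descend}{$y$}
\For{$j=1,\dots,J$}
\State \textbf{Sample.} Provisionally set $v_j\gets v_{j-1}$ and make $N$ independent runs of $P_j$.
\State \textbf{Reweight.} If $N_0$ runs end at $o$ and $N_j$ end at level $j$, set $v_j\gets v_{j-1}N_j/N_0$.
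\State \textbf{Learn the steps.} Form $\lfloor N_j/2\rfloor$ disjoint pairs of the endpoints at level $j$, in order.
\Statex \hspace{3em}Compute $W_j$ from their differences by Eqn.~\ref{eq:body}.
\State Abandon this call if $N_0=0$, if $N_j<2$, or if $W_j$ has empty interior.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{asm}[Accuracy on average]\label{asm}
The function $f$ has an $(M,\eta)$-accurate relaxation $g$, and $\sup f-f^*\le R$. The numbers $M$, $\eta$ and $R$ are known, and $g$ is not.
\end{asm}

{\bf Remark.} The loss minimized by CoRR gives a sufficient condition. Let $\rho_h$ be the uniform distribution on $K(h)$. If
\begin{equation}\label{eq:loss}
\E_{x\sim\rho_h}|f(x)-g(x)|\le\ell h\qquad\text{for all }h>0
\end{equation}
with $\ell\le1/2$, then $g$ is $(2,2\ell)$-accurate by Markov's inequality.

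\subsection{Performance Guarantees}

We state the results with sketches of their proofs. Complete proofs are in the appendix.

\subsubsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold, and suppose that the number $\sigma$ of Eqn.~\ref{eq:param} is at most $1$. With probability at least $1-\delta$, Alg.~\ref{alg} returns $\widehat x$ with $f(\widehat x)\le f^*+\varepsilon$. Its expected number of evaluations is at most
\[
e^{C\sigma n}\,\log^{10}(4R/\varepsilon)\,\log(2/\delta),
\qquad\text{and}\qquad \sigma\le\big(\kappa\log^3(8M)\big)^{1/12}.
\]
\end{theorem}

{\em Sketch of proof.} The endpoint of a run has a density proportional to a function $\varphi\le1$ that equals $1$ at $o$ and has very small Dirichlet energy. By Lem.~\ref{lem:step}, this forces $\varphi\ge1/2$ on half of $S\cap K$ at every level. The endpoints at the newest level then satisfy the hypotheses of Lem.~\ref{lem:step} again, with the same constants. Errors therefore do not accumulate from level to level. \hfill$\square$

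\begin{corollary}\label{cor:loss}
Suppose that the convex envelope of $f$ satisfies Eqn.~\ref{eq:loss}, and that $\ell+1/n\le c$. Then an $\varepsilon$-optimal point can be found with probability $1-\delta$ using, in expectation,
\[
\exp\big(C(\ell+1/n)^{1/12}n\big)\log^{10}(4R/\varepsilon)\log(2/\delta)
\]
evaluations.
\end{corollary}

This is Thm.~\ref{thm:upper} with $M=2$ and $\eta=2\ell$.

{\bf Running time.} Apart from evaluating $f$, the only substantial operation is uniform sampling from $\X$ and from the polytopes $W_j$. Membership in $W_j$ is a linear program of size polynomial in $n$ and $N$. Approximate samplers for convex bodies \citep{lv} therefore implement the algorithm with polynomial overhead in the real-arithmetic model, provided that $\X$ can be sampled efficiently.

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $M\ge4$, $0\le\eta\le1$ and $\X=2\B$. There is a family of $9\sqrt n$-Lipschitz functions $f:\X\to[0,2]$ with the following properties.
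\begin{enumerate}
\item[(a)] The convex envelope of each $f$ is $(M,\eta)$-accurate.
\item[(b)] Each $f$ has a unique minimizer $x^*$, and $f(x)-f^*\ge\|x-x^*\|/2$.
\item[(c)] If a randomized algorithm makes at most $T$ evaluations and finds a $\frac12$-optimal point of each $f$ with probability at least $\frac12$, then $T+1\ge\frac12\exp\big(n\min(\kappa,1)/2048\big)$.
\end{enumerate}
\end{theorem}

{\em Sketch of proof.} We hide a second well at distance about $\sqrt\kappa$ from a unit ball, in a random direction. The envelope fills in the cylinder between the two wells. At each level, the accurate points have as much volume as a piece of this cylinder of length about $\sqrt{\eta+1/n}$. This is a fraction $1/M$ of the whole. \hfill$\square$

\subsubsection{Dependence on Dimension}

\begin{corollary}\label{cor:threshold}
Let $M=M_n\ge1$ and $\eta=\eta_n\in[0,1]$ depend on $n$, and consider the functions that satisfy Assumption~\ref{asm}.
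\begin{enumerate}
\item[(a)] If $\kappa\log^3(8M)\to0$, they can be minimized with $e^{o(n)}\log^{10}(4R/\varepsilon)$ evaluations.
\item[(b)] If $\liminf\kappa>0$, minimizing them requires $e^{\Omega(n)}$ evaluations, already for $\X=2\B$, $R=9$ and $\varepsilon=1/2$.
\end{enumerate}
Both statements refer to success probability $1/2$. In particular, for fixed $M$ the complexity is subexponential if and only if $\eta\to0$.
\end{corollary}

At the threshold, accuracy on any fixed fraction of each sublevel set is thus as useful as accuracy everywhere.

\section{Discussion and Future Work}

The idea behind CoRR is that a convex envelope which fits well on average should make global optimization easier. Our results confirm this without a basis for the envelope. They also show how far the idea can go: the gain over exponential search disappears when $M^2(\eta+1/n)$ reaches a constant, even for Lipschitz functions with a linear error bound.

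The exact exponent remains open. We prove that $n^{-1}\log T$ lies roughly between $\kappa$ and $\kappa^{1/12}$, and we have not optimized the power $1/12$. For $M=2$ and $\eta=0$ our lower bound is trivial, so we do not exclude a polynomial algorithm in that case. We also do not know whether the factor $\log^3(8M)$ is needed.

Our parameters are chosen for the proof, and we make no claim about practical performance. It would be interesting to test the step body of Eqn.~\ref{eq:body} as a replacement for the sample covariance in population-based search.

\appendix
\section{Proofs}

Let $\N(A,D)$ be the least number of translates of $D$ that cover $A$, and let $h_A(u)=\sup_{x\in A}\ip ux$ be the support function of $A$. We use the following known results.

\begin{enumerate}
\item[(F1)] \emph{Concentration.} If $\mu$ is isotropic and log-concave and $\chi$ is $1$-Lipschitz, then $\E_\mu\exp(c(\chi-\E_\mu\chi))\le C$. This follows, by \citet{gromov}, from the dimension-free Poincar\'e inequality conjectured by \citet{kls} and proved in \citet[Thm.~1.1]{bkl}.\footnote{If one uses the earlier bound of \citet{klartag} instead, our proofs go through with $\sigma^{12}$ and $(\sigma\beta)^2$ multiplied by $\log(en)$.}
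\item[(F2)] \emph{Slicing.} An isotropic log-concave density on $\R^d$ is bounded by $C^d$ \citep{kl}.
\item[(F3)] \emph{Regular ellipsoids.} For every symmetric convex body $D\subset\R^n$ there is a centered ellipsoid $\mathcal E$ such that $\N(D,t\mathcal E)\le e^{Cn/t}$ and $\N(\mathcal E,tD)\le e^{Cn/t}$ for all $t\ge1$ \citep{pisier}.
\item[(F4)] \emph{Centroid bodies.} Let $\nu$ be symmetric, isotropic and log-concave on $\R^n$. For $p\ge1$, define the convex body $Z_p$ by $h_{Z_p}(u)=(\E_\nu|\ip ux|^p)^{1/p}$. Then $\N(Z_p,t\sqrt n\,\B)\le e^{Cp/t^2}$ for $0<t\le1$. See \citet[Eqn.~1.5]{mmp}. This case goes back to Giannopoulos, Paouris and Valettas.
\item[(F5)] An isotropic convex body lies in $(n+1)\B$ \citep{kls}, and its one-dimensional marginals have density at most $1$ \citep{lv}.
\end{enumerate}

\subsection{A Volume Estimate}

The next lemma combines the covering method of \citet{gm} with a convolution argument in the style of \citet{rs}.

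\begin{lemma}\label{lem:vol}
If $K\subset\R^n$ is isotropic and $0<\sigma\le1$, then $|K+\sigma^{9/2}\sqrt n\,\B|\le e^{C\sigma n}|K|$.
\end{lemma}

\begin{proof}
Put $r=\sigma^{9/2}\sqrt n$ and $D=K-K$, and let $\mathcal E$ be given by (F3). Let $F$ be the span of those principal axes of $\sigma^3\mathcal E$ whose half-length is at most $r$, and let $d=\dim F$. Then $r\B\cap F^\perp\subseteq\sigma^3\mathcal E$. The section $\mathcal E_F=\mathcal E\cap F$ is also the projection of $\mathcal E$ onto $F$, and $\sigma^3\mathcal E_F\subseteq r\B$.

Suppose that $d\ge1$. The marginal of $K$ on $F$ is isotropic and log-concave. By (F2), the projection of $K$ onto $F$ has $d$-dimensional volume at least $c^d$, and hence so does the projection of $D$. By (F3) with $t=1/\sigma$, it follows that $|\mathcal E_F|\ge e^{-C\sigma n}(c\sigma)^d$. The usual packing argument now gives
\[
\N(r\B\cap F,\sigma^3\mathcal E_F)
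\le\frac{|\frac32r\B\cap F|}{|\frac12\sigma^3\mathcal E_F|}
\le e^{C\sigma n}\Big(\frac{Cr}{\sigma^4\sqrt d}\Big)^d
=e^{C\sigma n}\Big(\frac{C^2\sigma n}{d}\Big)^{d/2}.
\]
This is at most $e^{C\sigma n}$ with a larger $C$, since $(s/d)^d\le e^s$ for $s>0$. So for every $d\ge0$, the ball $r\B$ is covered by $e^{C\sigma n}$ translates of $2\sigma^3\mathcal E$. By (F3) again, it is covered by $e^{C\sigma n}$ translates of $2\sigma^2D$. Therefore
\[
|K+r\B|\le e^{C\sigma n}|K+2\sigma^2D|=e^{C\sigma n}(1+2\sigma^2)^n|K-sK|,\qquad s=\frac{2\sigma^2}{1+2\sigma^2}.
\]

It remains to bound $|K-sK|$. Let $z=x-sx'$ with $x,x'\in K$. Every $w\in sx'+\sqrt sK$ satisfies $w\in(s+\sqrt s)K$ and $z+w\in(1+\sqrt s)K$. Integrating over such pairs $(z,w)$ gives
\[
|K-sK|\cdot s^{n/2}|K|\le(s+\sqrt s)^n(1+\sqrt s)^n|K|^2 .
\]
Thus $|K-sK|\le(1+\sqrt s)^{2n}|K|\le e^{3\sigma n}|K|$.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:step}}\label{app:step}

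The statement is affine invariant, so we assume that $K$ is isotropic. Let $\mu$ be uniform on $K$. Let $Z_p$ be the centroid body of the law of $(X-X')/\sqrt2$, where $X,X'\sim\mu$ are independent. This law is symmetric, isotropic and log-concave.

The sets $\{x:|\ip ux|>w\}$ form a class of VC dimension $O(n)$. By the VC inequality and the assumption on $m$, with probability at least $1-\delta'$ their empirical frequencies among the $\Delta_l$ all differ from their probabilities by at most $\alpha/(8n)$. We work on this event and write $\Delta=Y-Y'$.

\medskip\noindent{\bf Step 1: $L\supseteq\B/(16M)$.}
Fix a unit vector $u$. With probability at least $e^{-2p}=4\alpha$, both $Y$ and $Y'$ lie in $K$. Given this event they are independent, and $\ip uY$ has density at most $4M$ by (F5). So $|\ip u\Delta|\le1/(16M)$ has conditional probability at most $1/2$. Hence $\Prob(|\ip u\Delta|>1/(16M))\ge2\alpha$, and the number $q$ of indices with $|\ip u{\Delta_l}|>1/(16M)$ is at least $\alpha m$. In Eqn.~\ref{eq:body}, take $a_l=\mathrm{sign}\ip u{\Delta_l}/q$ on these indices and $a_l=0$ elsewhere. This shows that $h_L(u)\ge1/(16M)$.

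\medskip\noindent{\bf Step 2: $L\subseteq CZ_p$.}
Fix a unit vector $u$ and put $w=3e^4h_{Z_p}(u)$. By Eqn.~\ref{eq:body},
\[
h_L(u)\le w+\frac1{\alpha m}\sum_l\big(|\ip u{\Delta_l}|-w\big)_+
\le w+\frac1\alpha\,\E\big(|\ip u\Delta|-w\big)_++1 .
\]
For the second inequality we integrate the tail frequencies, using $\|\Delta\|\le4(n+1)\le8n$.

The law of $Y$ is at most $4M(1+\eta)^n\le e^p$ times the uniform law on a translate of $(1+\eta)K$. Since $\sqrt2(1+\eta)\le3$, we get $\E|\ip u\Delta|^p\le e^{2p}(3h_{Z_p}(u))^p=e^{-2p}w^p$. The inequality $(t-w)_+\le w(t/w)^p$ for $t\ge0$ then gives $\E(|\ip u\Delta|-w)_+\le4\alpha w$. Finally, $h_{Z_p}(u)\ge1$ because $p\ge2$. So $h_L(u)\le5w+1\le Ch_{Z_p}(u)$.

\medskip\noindent{\bf Step 3: $|K+W|\le e^{C\sigma n}|K|$.}
By Step 2, $W\subseteq C\beta Z_p$. Apply (F4) with $t=\sigma^{9/2}/(C\beta)\le1$. Since $p\beta^2=C_0^2\sigma^{10}n$, we obtain
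\[
\N(W,\sigma^{9/2}\sqrt n\,\B)\le\exp(Cp\beta^2/\sigma^9)\le e^{C\sigma n}.
\]
Lem.~\ref{lem:vol} completes this step.

\medskip\noindent{\bf Step 4: the flow from $A$ to $A'$.}
Let $\mu_A$ and $\mu_{A'}$ be the uniform distributions on $A$ and $A'$. Both are at most $12M\mu$. By (F1) and Jensen's inequality, every $1$-Lipschitz $\chi$ satisfies $|\E_{\mu_A}\chi-\E_\mu\chi|\le C\log(8M)$, and likewise for $A'$. By Kantorovich--Rubinstein duality and Markov's inequality, there is a coupling $X\sim\mu_A$, $X'\sim\mu_{A'}$ such that the event
\[
\mathcal G=\{\|X-X'\|\le C_0\log(8M)/32\}
\]
has probability at least $1/2$. This fixes $C_0$, in terms of the constants in (F1) only.

Let $V=W/(1+\sigma)$. By Step 1, $\sigma V$ contains the ball of radius $\sigma\beta/(32M)=C_0\log(8M)/32$. So $X-X'\in\sigma V$ on $\mathcal G$. For $z\in\sigma V$ and every $x$ we have $U_W(x+z)\ge e^{-\sigma n}U_V(x)$. It follows that both $\mu_A*U_W$ and $\mu_{A'}*U_W$ are at least $e^{-\sigma n}\psi$, where
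\[
\psi(x)=\E\big[U_V(x-X)\mathbf 1_{\mathcal G}\big].
\]
The function $\psi$ is supported in $K+W$ and has integral at least $1/2$. By the symmetry of $W$ and the Cauchy--Schwarz inequality,
\[
\frac1{|A||A'|}\int_A\int_{A'}k_W(x-x')\,dx'\,dx
=\int(\mu_A*U_W)(\mu_{A'}*U_W)
\ge e^{-2\sigma n}\int\psi^2
\ge\frac{e^{-2\sigma n}}{4|K+W|}.
\]
Eqn.~\ref{eq:flow} now follows from Step 3 and the bound $8M\le e^p\le e^{\sigma n}$. \hfill$\square$

\subsection{Proof of Thm.~\ref{thm:upper}}

We first analyze a call of \textsc{Descend}$(y)$ with $y\ge f^*$. In this case $S_i=\{f\le t_i\}$ also holds for $i=0$. Define
\[
h_i=\frac{t_i-f^*}{1+\eta},\qquad K_i=K(h_i),\qquad G_i=S_i\cap K_i .
\]
The sets $S_i$, $K_i$ and $G_i$ decrease with $i$. Let $x^*$ minimize $g$. Convexity gives $K(\lambda h)\subseteq x^*+\lambda(K(h)-x^*)$ for $\lambda\ge1$. We also have $h_i\le(1+1/n)h_{i+1}$, and $S_i\subseteq K((1+\eta)h_i)$ because $g\le f$. Together with Eqn.~\ref{eq:accurate}, this yields
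\begin{equation}\label{eq:levels}
|G_i|\ge\frac{|K_i|}M,\qquad |K_{i+1}|\ge\frac{|K_i|}e,\qquad
S_i\subseteq x^*+(1+\eta)(K_i-x^*),\qquad |S_i|\le e^{\eta n}|K_i| .
\end{equation}

Call level $i$ \emph{calibrated} if $e^{-p}\le v_i/|K_i|\le e^p$ and, when $i\ge1$, the body $W_i$ satisfies Eqn.~\ref{eq:flow} for $K=K_i$. Level $0$ is calibrated by Eqn.~\ref{eq:levels}, since $v_0=|S_0|$.

In the next three lemmas we fix $j\le J$ and assume that levels $0,\dots,j-1$ are calibrated. The chain $P=P_j$ uses the provisional weight $v_j=v_{j-1}$. By Eqn.~\ref{eq:absorb}, any fixed power of $2$, $n$, $M$, $e^p$ or $e^{\sigma n}$ is at most $\Lambda/J$ once $C_1$ is large enough. We use this without further comment.

Let $Q$ be the measure on the state space that has mass $1$ at $o$ and equals $dx/v_i$ on level $i\ge1$. The chain is reversible with respect to $Q$. Indeed, the flow between $(i,x)$ and $(i+1,x)$ is $dx/(3\max(v_i,v_{i+1}))$ in each direction, for $x\in S_{i+1}$. The flow within a level $1\le i<j$ is $k_{W_i}(x-x')\,dx\,dx'/(3v_i)$, which is symmetric. By Eqn.~\ref{eq:levels}, the total mass of $Q$ is at most $1+Je^{2p}\le\Lambda$.

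\begin{lemma}\label{lem:energy}
The endpoint of a run has law $\varphi\,Q/Z$, where $0\le\varphi\le1$, $\varphi(o)=1$ and $1\le Z\le\Lambda$. Moreover,
\[
\mathcal D:=\frac12\iint\big(\varphi(\omega)-\varphi(\omega')\big)^2\,Q(d\omega)P(\omega,d\omega')\le\Lambda^{-3}.
\]
\end{lemma}

\begin{proof}
Let $H\ge0$ be the first time at which the chain is at $o$. Put $\varphi(\omega)=\E_\omega(1-\gamma)^H$, with $(1-\gamma)^\infty=0$. By reversibility, $P^t(o,d\omega)=P^t(\omega,\{o\})\,Q(d\omega)$. So the endpoint has density $\sum_t\gamma(1-\gamma)^tP^t(\omega,\{o\})$ with respect to $Q$. By the strong Markov property at time $H$, this density is a constant multiple of $\varphi(\omega)$. The normalizing constant $Z=\int\varphi\,dQ$ lies in $[1,\Lambda]$.

Away from $o$ we have $\varphi=(1-\gamma)P\varphi$, and $1-\varphi$ vanishes at $o$. Hence
\[
\mathcal D=\int(1-\varphi)\,(I-P)(1-\varphi)\,dQ=\frac\gamma{1-\gamma}\int\varphi(1-\varphi)\,dQ\le\gamma\Lambda=\Lambda^{-3}.\qedhere
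\]
\end{proof}

Write $\varphi_i(x)=\varphi(i,x)$, so that $\varphi_0\equiv1$.

\begin{lemma}\label{lem:reach}
We have $\int_{G_j}\varphi_j\ge|K_j|/(4M)$.
\end{lemma}

\begin{proof}
Let $\zeta=1/(4J)$ and $A_i=\{x\in G_i:\varphi_i(x)\ge1-2i\zeta\}$. We show by induction that $|A_i|\ge|G_i|/2$ for $0\le i\le j$. This proves the lemma, because $1-2j\zeta\ge1/2$. The case $i=0$ is immediate.

Suppose that the claim holds for some $i<j$ and fails for $i+1$. By Eqn.~\ref{eq:levels}, the set $G_{i+1}\setminus A_{i+1}\subseteq G_i$ has volume at least $|K_i|/(2eM)\ge|K_i|/(6M)$. Split it into the part $A'$ on which $\varphi_i<1-(2i+1)\zeta$ and the remaining part $A''$. One of the two has volume at least $|K_i|/(12M)$.

If it is $A''$, we use the flow between levels $i$ and $i+1$. On $A''$ we have $\varphi_i-\varphi_{i+1}\ge\zeta$. Also $\max(v_i,v_{i+1})\le e^p|K_i|$. So
\[
\mathcal D\ge\frac{\zeta^2|A''|}{3e^p|K_i|}\ge\frac{\zeta^2e^{-p}}{36M}\ge\Lambda^{-2}.
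\]

If it is $A'$, then $i\ge1$, since $\varphi_0\equiv1$. We use the flow within level $i$. The sets $A_i$ and $A'$ are disjoint subsets of $S_i\cap K_i$, each of volume at least $|K_i|/(12M)$, and the values of $\varphi_i$ on them differ by at least $\zeta$. By Eqn.~\ref{eq:flow},
\[
\mathcal D\ge\frac{\zeta^2}{3v_i}\,e^{-C\sigma n}|K_i|\ge\frac{\zeta^2}{3}e^{-p-C\sigma n}\ge\Lambda^{-2}.
\]
Both cases contradict Lem.~\ref{lem:energy}.
\end{proof}

\begin{lemma}\label{lem:stage}
With probability at least $1-\delta/(2J^2)$, iteration $j$ does not abandon the call and leaves level $j$ calibrated.
\end{lemma}

\begin{proof}
Let $I=\int_{S_j}\varphi_j$. By Lem.~\ref{lem:reach} and Eqn.~\ref{eq:levels},
\[
\frac{|K_j|}{4M}\le\int_{G_j}\varphi_j\le I\le e^{\eta n}|K_j| .
\]
A run ends at $o$ with probability $1/Z\ge\Lambda^{-1}$. It ends at level $j$ with probability
\[
\frac I{v_{j-1}Z}\ge\frac{e^{-p}}{4eM\Lambda}\ge\Lambda^{-2}.
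\]
So $N_0$ and $N_j$ have means at least $\Lambda^2\log(2/\delta)$. By the Chernoff bound, both are within a factor $1\pm1/3$ of their means, except with probability $\delta/(4J^2)$. In that case the new weight $v_{j-1}N_j/N_0$ lies in $[I/2,2I]\subseteq[e^{-p}|K_j|,e^p|K_j|]$.

Condition on the levels at which the runs end. The endpoints at level $j$ are then independent, with density $\varphi_j\mathbf 1_{S_j}/I\le4M/|K_j|$. They lie in a translate of $(1+\eta)K_j$. Each lies in $K_j$ with probability $\int_{G_j}\varphi_j/I\ge e^{-p}$, and its conditional density given this event is at most $1/\int_{G_j}\varphi_j\le4M/|K_j|$. With $\delta'=\delta/(4J^2)$, the number of pairs satisfies
\[
m=\lfloor N_j/2\rfloor\ge\Lambda\log(2/\delta)\ge Cn^2e^{4p}\big(n+\log(1/\delta')\big).
\]
By Lem.~\ref{lem:step}, the set $W_j$ is a convex body satisfying Eqn.~\ref{eq:flow}, except with probability $\delta'$.
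\end{proof}

We now finish the proof. By Lem.~\ref{lem:stage} and induction on $j$, a call with $y\ge f^*$ finds a point of $S_J$, except with probability $\delta/(2J)$. When it does, $b\le t_J\le y+\varepsilon/4$.

Whatever the outcome of a call, one pass through the main loop reduces the gap $b-a>\varepsilon$ to at most $(b-a)/2+\varepsilon/4\le\frac34(b-a)$. So there are at most $4\log(4R/\varepsilon)\le2J$ calls. With probability at least $1-\delta$, every call with $y\ge f^*$ succeeds. Then $a$ is raised to $y$ only when $y<f^*$, so $a\le f^*$ throughout. At termination, $f(\widehat x)=b\le a+\varepsilon\le f^*+\varepsilon$.

Each call makes at most $JN$ runs, and each run has mean length less than $\Lambda^4$. The expected number of evaluations is therefore at most
\[
1+2J^2N\Lambda^4\le CJ^{10}e^{8C_1\sigma n}\log(2/\delta).
\]
By Eqn.~\ref{eq:absorb}, this has the stated form. The bound on $\sigma$ follows from $p/n\le(\eta+1/n)\log(8M)$. \hfill$\square$

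\subsection{Proof of Thm.~\ref{thm:lower}}

Let $\tau=\min(1,\sqrt\kappa/4)$, so that $\tau\ge n^{-1/2}$. For a unit vector $u$, write $z=\ip xu$ and define
\[
f_0(x)=\max(\|x\|,1),\qquad
f_u(x)=\min\Big\{f_0(x),\ \|x-\tau u\|+\frac8\tau\Big(\frac\tau2-z\Big)_+\Big\}.
\]
The function $f_u$ takes values in $[0,2]$ on $\X$, vanishes at $\tau u$, and has Lipschitz constant at most $1+8/\tau\le9\sqrt n$. Part (b) holds because $f_0(x)\ge(\|x\|+1)/2\ge\|x-\tau u\|/2$.

\medskip\noindent{\bf Part (c).}
If $z\le\tau/4$, the second term in the minimum is at least $\|x\|+1$, so $f_u(x)=f_0(x)\ge1$. Choose $u$ uniformly on the sphere. For each fixed $x\in2\B$, the standard bound for spherical caps gives $\Prob(z>\tau/4)\le e^{-n\tau^2/128}$. Fix the random seed of the algorithm and run it on $f_0$, for at most $T$ evaluations. Unless one of its queries or its output has $z>\tau/4$, it behaves identically on $f_u$ and fails. Its success probability is thus at most $(T+1)e^{-n\tau^2/128}$. Since $\tau^2\ge\min(\kappa,1)/16$, part (c) follows.

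\medskip\noindent{\bf Part (a).}
Let $K(h)$ be the sublevel sets of the envelope of $f_u$. The function
\[
x\mapsto\min_{0\le s\le1}\max(\|x-s\tau u\|,\,1-s)
\]
is convex, as a partial minimum of a jointly convex function. Taking $s=0$ and $s=1$ shows that it is at most $f_u$. Hence $K(h)$ lies in the corresponding sublevel set of this function, which is
\[
C(h)=h\B+[(1-h)_+\tau u,\ \tau u].
\]
Let $G(h)=K(h)\cap\{f_u\le(1+\eta)h\}$. We claim that
\begin{equation}\label{eq:ratio}
\frac{|K(h)|}{|G(h)|}\le2+\frac{2\tau}{\sqrt{\eta+1/n}} .
\end{equation}
The right side is at most $2+M/2\le M$, so this proves (a). Let $\theta\le\sqrt n$ be the volume of the unit ball of $\R^{n-1}$ divided by that of $\R^n$.

\emph{Case $h\le1$.} The convex set $K(1)$ contains $\B$ and the half-ball $(\tau u+\B)\cap\{z\ge\tau\}$, so it equals $C(1)$. By convexity, $K(h)\supseteq(1-h)\tau u+hK(1)=C(h)$. Thus $K(h)=C(h)$, which has volume $(1+\theta\tau)|h\B|$.

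Let $\lambda=\min(\tau/2,\sqrt\eta)$. On $C(h)\cap\{z\ge\tau-h\lambda\}$ we have $f_u(x)\le\|x-\tau u\|\le h\sqrt{1+\eta}$. So $|G(h)|\ge(\frac12+\theta\lambda)|h\B|$. If $\lambda=\tau/2$, the ratio in Eqn.~\ref{eq:ratio} is at most $2$. Otherwise it is at most $2+\tau/(\frac1{2\theta}+\sqrt\eta)$. Both bounds imply the claim.

\emph{Case $1\le h\le2$.} Now $h\B\subseteq G(h)$. The parts of $K(h)$ with $z\le0$ and with $z\ge\tau$ lie in half-balls of radius $h$, so their total volume is at most $|G(h)|$. Let $V$ be the volume of the middle part. Since it lies in a cylinder of radius $h$ and length $\tau$,
\[
V\le\theta\tau|h\B|\le\tau\sqrt n\,|G(h)| .
\]
The section of $K(h)$ at $z=0$ is a full ball of radius $h$, and no parallel section is larger. By Brunn's concavity principle, the volumes of the sections are nonincreasing for $z\ge0$. Every point of $K(h)$ with $0\le z\le\sqrt\eta$ has $\|x\|^2\le h^2+\eta$, and so lies in $G(h)$. For $\eta>0$ this gives
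\[
V\le\max(1,\tau/\sqrt\eta)\,|G(h)| .
\]
Taking the better of the two bounds, $V/|G(h)|\le\max\big(1,\sqrt2\,\tau/\sqrt{\eta+1/n}\big)$, which implies the claim.

\emph{Case $h\ge2$.} Here $G(h)=K(h)=\X$. \hfill$\square$

\subsection{Proof of Cor.~\ref{cor:threshold}}

Part (a) follows from Thm.~\ref{thm:upper} with $\delta=1/4$, stopping the algorithm at four times the bound on its expected cost. For dimensions in which $M\ge4$, part (b) is Thm.~\ref{thm:lower}.

If $M<4$, then $\eta\ge\kappa/16-1/n$ is bounded below for large $n$. We use the standard device of hiding a linear term, as in \citet{singer}. For a unit vector $u$, let $g(x)=\|x-u\|^2$ on $2\B$. Put $f(x)=\|x\|^2+1+\eta/4$ on the slab $|\ip xu|\le\eta/8$, and $f=g$ elsewhere. Then $0\le f\le9$. On the slab we have $0\le f-g\le\eta/2$ and $g\ge3/4$. So $g\le f\le(1+\eta)g$ everywhere, and $g$ is $(1,\eta)$-accurate. On the slab, $f$ is at least $1$ and does not depend on $u$. For a random $u$, a fixed point lies outside the slab with probability at most $2e^{-n\eta^2/512}$. The argument for Thm.~\ref{thm:lower}(c) now shows that $e^{\Omega(n)}$ evaluations are needed. \hfill$\square$

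\end{document}
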